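# Structure Learning for Integrated Vector Autoregressions: A Counterexample and a Short Consistency Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Malinsky and Spirtes [10] that SVAR-GFCI, run with an error-correction BIC score, consistently estimates the partial ancestral graph of an I(1) process with latent components. The theorem is false as stated: under its assumptions, no estimator is consistent. We give a short, elementary proof of a corrected theorem, for the ordinary BIC score computed from multi-step forecast errors. Without latent processes, the original assumptions suffice. With latent processes, we also require nonzero partial correlations to decay more slowly than $1/t$, a threshold that no test can improve in general.

## 1 Introduction

Graphical search algorithms infer causal structure from judgments of conditional independence. When a time series has stochastic trends, these judgments must be made from one path of a process whose distribution keeps changing. Malinsky and Spirtes [10] propose to make them with a BIC score computed in vector error-correction (VECM) form. They state that this score is locally consistent, and that the resulting search recovers the true equivalence class even when some processes are unmeasured.

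We do not give a simpler proof of these statements at full strength, because both are false. We disprove them and prove a corrected theorem. The correction changes the score and, only when there are latent processes, adds one assumption. Its proof rests on a single least squares estimate. It needs no Brownian limit theory, no cointegration rank, and no earlier consistency theorem for the BIC.

We first recall the model and the two claims, and use small examples to show how they fail. We then introduce the forecast-error score and state its guarantees. Complete proofs are in the supplement at the end.

## 2 Background

Let $\tilde{\mathbf X}_t$ collect the observed variables $\mathbf X_t$ and any latent variables. The observed *window* is $W_t=(\mathbf X_t',\dots,\mathbf X_{t-p}')'$, and $Z_t$ is the corresponding window of $\tilde{\mathbf X}$. Put $\Sigma_t=\operatorname{Var}(W_t)$. For coordinates $a,b$ of $W_t$ and a set $S$ of other coordinates, $\rho_t=\rho_t(a,b\mid S)$ is the partial correlation computed from $\Sigma_t$. We always take $t>p$, so that the window contains no fixed initial values.

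### 2.1 Structural VAR models and the consistency claims

The assumptions of [10] are as follows.

**A1** Starting from fixed initial values, $\tilde\Gamma_0\tilde{\mathbf X}_t=\sum_{j=1}^p\tilde\Gamma_j\tilde{\mathbf X}_{t-j}+\tilde\varepsilon_t$. The errors are i.i.d. centered Gaussian with nonsingular diagonal covariance, and $\tilde\Gamma_0$ is unit lower triangular in some ordering.

**A2** The differenced process $\Delta\tilde{\mathbf X}_t$ is stable. In particular, its impulse responses tend to zero.

**A3** For every $t>p$, the law of $Z_t$ is Markov and faithful to the dynamic DAG $\mathcal G$.

The target $\mathcal P$ is the partial ancestral graph (PAG) representing the d-separations of $\mathcal G$ within the observed window.

**Definition 2.1** ([2]). Consider adding $b\to a$ to a candidate DAG in which $a$ has parents $S$. A score is *locally consistent* if, with probability tending to one as the sample size $T$ grows, each such addition lowers the score when $a\perp\!\!\!\perp b\mid S$ and raises it otherwise.

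Propositions 1 and 2 of [10] make the following claims.

- **Claim 1.** Under A1 and A2, the VECM BIC score is locally consistent.
- **Claim 2.** Under A1–A3, SVAR-GFCI with this score and its associated independence test consistently estimates $\mathcal P$.

Earlier work establishes consistency of information criteria for lag order and regressor selection with unit roots [12, 18]. Local consistency asks for more, since it also compares pairs of misspecified regressions. For stable, fully observed SVARs, Reale et al. [14] derive consistent graph selection from root-$T$ convergence of the window covariance. Our argument has the same outline, and our work lies in finding a covariance that can be estimated despite the trends. Causal order among latent trends is studied in [7].

### 2.2 What stochastic trends conceal

Consider two first-order systems with observed $X,Y$, latent $L,M,U$, and zero initial values. In both, $U_t$ is standard Gaussian white noise.

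$$
\begin{array}{ll}
\textbf{Model I}&\textbf{Model II}\\
L_t=L_{t-1}+\beta U_{t-1}+\varepsilon^L_t\qquad&L_t=L_{t-1}+\varepsilon^L_t\\
M_t=M_{t-1}+\varepsilon^M_t&M_t=M_{t-1}-\beta U_t+\varepsilon^M_t\\
X_t=L_t+\varepsilon^X_t&X_t=L_t+\alpha U_t+\varepsilon^X_t\\
Y_t=M_t+\alpha U_t+\varepsilon^Y_t&Y_t=M_t+\varepsilon^Y_t
\end{array}
$$

The variances of $(\varepsilon^L,\varepsilon^M,\varepsilon^X,\varepsilon^Y)$ are

$$
\text{I: }(v_L,\ v_M+\beta^2,\ v_X+\alpha^2,\ v_Y),\qquad
\text{II: }(v_L+\beta^2,\ v_M,\ v_X,\ v_Y+\alpha^2).
$$

In Model I, $X_t$ and $Y_t$ have no common ancestor, so they are independent and nonadjacent in the PAG. In Model II, no observed set blocks $X_t\leftarrow U_t\to M_t\to Y_t$, so they are adjacent. Yet even an infinite sample cannot settle which model is true.

**Proposition 1.** *For almost every $(\alpha,\beta,v_L,v_M,v_X,v_Y)\in\mathbb R^2\times(0,\infty)^4$, both models satisfy A1–A3, and their laws for $(X_t,Y_t)_{t\ge1}$ are mutually absolutely continuous. Hence no estimator of $\mathcal P$ is consistent in both, and no score is locally consistent in both.*

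This refutes both claims, however the score and the search are implemented.

Claim 1 also fails without latent processes. With the zero restrictions imposed as in [10, Section 3.1], the VECM score compares the regressions of $\Delta X_{i,t}$ on $S$ and on $S\cup\{b\}$. When $S$ contains the first lag of the response, the outcome can be described exactly.

**Proposition 2.** *Assume A1 and A2. Let $a=X_{i,t}$ and $X_{i,t-1}\in S$. Then $\lim_t\rho_t^2$ exists. The probability that the VECM BIC favors adding $b\to a$ tends to one if this limit is positive, and to zero otherwise.*

For example, take the fully observed system

$$X_t=X_{t-1}+Y_{t-1}+\varepsilon^X_t,\qquad Y_t=\tfrac12Y_{t-2}+\varepsilon^Y_t.$$

Here $Y_t$ is independent of $Y_{t-1}$, so

$$\operatorname{Cov}(Y_t,X_{t-1}\mid Y_{t-1})=\sum_{s\le t-2}\operatorname{Cov}(Y_t,Y_s).$$

This is positive and bounded for $t\ge3$, while $\operatorname{Var}(X_{t-1}\mid Y_{t-1})$ grows linearly. Thus $Y_t$ and $X_{t-1}$ are dependent given $Y_{t-1}$ at every $t>p$, but $\rho_t\asymp t^{-1/2}$. The score rejects the edge with probability tending to one.

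## 3 A forecast-error approach

The covariance $\Sigma_m$ describes the process $m$ steps after a known starting point. Because the dynamics do not change with time, it is also the covariance of the $m$-step forecast error made from the full state at any later date. A single path contains many such errors.

### 3.1 The forecast-error score and independence test

Regress $W_{s+m}$ on $W_s$ by least squares, without intercept, over $s=p+1,\dots,T-m$. Let $\hat\Sigma$ be the average outer product of the $n=T-m-p$ residuals. This regression is a local projection in the sense of Jordà [8]. Using extra lags to neutralize unit roots is familiar from Toda and Yamamoto [17].

We consider two settings.

- **(F)** All processes are observed, and $m>p$ is fixed.
- **(L)** Latent processes are allowed, and $m=\lceil T^{1/3}\rceil$.

Put $N=T/m$. The *forecast-error BIC* of a DAG $\mathcal D$ on the window, with $d$ edges, is

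$$-\frac N2\sum_a\log\hat\sigma^2\big(a\mid pa(a,\mathcal D)\big)-\frac d2\log N,$$

where the conditional variances are computed from $\hat\Sigma$. This is the usual Gaussian BIC with covariance $\hat\Sigma$ and sample size $N$, so it is decomposable and score-equivalent. Adding $b\to a$ to a parent set $S$ changes it by

$$-\frac N2\log(1-\hat\rho^2)-\frac12\log N,\tag{1}$$

where $\hat\rho$ is the partial correlation of $a,b$ given $S$ in $\hat\Sigma$. Following [10, 13], the associated test declares independence when (1) is negative.

### 3.2 Consistency of the corrected procedure

Everything follows from one estimate.

**Lemma 1.** *Under A1 and A2, in either setting,*

$$\Sigma_m^{-1/2}\hat\Sigma\,\Sigma_m^{-1/2}=I+O_p(N^{-1/2}).$$

**Proposition 3.** *Under A1 and A2, the following hold with probability tending to one.*

1. *In setting (F), (1) is negative if $\rho_m=0$ and positive otherwise. Thus the score is locally consistent for the law of $W_m$.*
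2. *In setting (L), (1) is negative if $\rho_t=O(1/t)$ and positive otherwise.*

The second statement identifies the assumption to add when there are latent processes.

**A4** Whenever $a,b$ are d-connected given $S$, all within the observed window, the sequence $t\rho_t(a,b\mid S)$ is unbounded.

This is a real restriction, but Proposition 1 shows that some restriction is necessary. Its rate is also sharp for testing. The correlation of $X_t$ and $Y_t$ is zero in Model I and of exact order $1/t$ in Model II, and no test is consistent in both.

**Proposition 4.** *Assume A1–A3, and in setting (L) also A4. With probability tending to one, all score comparisons (1) and all the associated tests agree with d-separation in $\mathcal G$. The PAG determined by the tests is therefore a consistent estimator of $\mathcal P$.*

Computing the PAG from correct decisions is a purely graphical task. Given the separations of a maximal ancestral graph, FCI returns its PAG [16, 19]. Correct comparisons and tests are also the inputs that [10] requires before appealing to the analysis of SVAR-GFCI in [9]. We neither use nor re-examine that analysis. The SVAR algorithms force edges to repeat over time, and [4] discusses how their output relates to the window PAG.

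## 4 Conclusion

A random walk absorbs a shift in level into its first shock, so dependence carried only by random levels cannot be learned consistently from one path. For this reason, faithfulness at every date does not make the PAG estimable. Forecast errors restore consistency under the original assumptions for fully observed systems. With latent processes, they detect every partial correlation of larger order than $1/t$. Our results are pointwise and asymptotic. We leave open how to choose $m$ in finite samples, and which features of the PAG can be learned when A4 fails.

---

# Supplement: Proofs

## A The corrected theorem

Write the model in companion form, with i.i.d. standard Gaussian $\eta_t$:

$$Z_t=AZ_{t-1}+B\eta_t,\qquad W_t=CZ_t,\qquad \Sigma_t=\sum_{j=0}^{t-1}(CA^jB)(CA^jB)'.$$

The unused last block of $Z_0$ is set to zero. By A1,

$$\sum_{j=0}^p(A^jB)(A^jB)'=\operatorname{Var}(Z_{p+1})\succ0.\tag{2}$$

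In particular, $\Sigma_t\succeq\Sigma_{p+1}\succ0$.

By A2, $A^j(A-I)A^iB\to0$ as $j\to\infty$ for every $i$. With (2), this gives $A^j(A-I)\to0$. The Jordan form then yields

$$A^j=\Pi+O(r^j),\qquad \Pi^2=\Pi=A\Pi=\Pi A,\tag{3}$$

for some $r\in(0,1)$. Consequently $\xi_t=(I-\Pi)Z_t$ has bounded second moments, and $\mathbb E|Z_t|^2=O(t)$.

### Proof of Lemma 1

**Step 1: isolate the forecast error.** For any matrix $Q$,

$$\Sigma_m^{-1/2}(W_{s+m}-QW_s)=e_s+g_s,$$

where

$$e_s=\Sigma_m^{-1/2}\sum_{j=0}^{m-1}CA^jB\eta_{s+m-j},\qquad g_s=\Sigma_m^{-1/2}(CA^m-QC)Z_s.$$

The vector $e_s$ is standard Gaussian and depends only on $\eta_{s+1},\dots,\eta_{s+m}$. We choose $Q$ so that

$$\sup_s\mathbb E|g_s|^2=O(N^{-1/2}).\tag{4}$$

In setting (F), $C=I$, and $Q=A^m$ gives $g_s=0$.

In setting (L), take $Q=C\Pi(C\Pi)^+$, where $+$ denotes the pseudoinverse. Then $(CA^m-QC)\Pi=0$, so

$$g_s=\Sigma_m^{-1/2}\Big[C(A^m-\Pi)+C\Pi\big(I-(C\Pi)^+C\big)\Big]\xi_s.$$

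Group the sum defining $\Sigma_m$ into blocks of length $p+1$. By (2) and $v'C\Pi=(v'CA^j)\Pi$, there are constants $c,c'>0$ such that, for all $v$,

$$v'\Sigma_mv\ \ge\ c\sum_{0\le i<\lfloor m/(p+1)\rfloor}|v'CA^{i(p+1)}|^2\ \ge\ c'm\,|v'C\Pi|^2.$$

Thus $\|\Sigma_m^{-1/2}C\Pi\|^2=O(1/m)$. Together with (3), this gives $\sup_s\mathbb E|g_s|^2=O(1/m)$, which is (4) because $N\sim m^2$.

**Step 2: expand the residual covariance.** Let $E,G,R$ have rows $e_s',g_s',W_s'$, and let $H$ be the orthogonal projection onto the columns of $R$. Subtracting $QW_s$ from the response does not change the residuals, so

$$n\,\Sigma_m^{-1/2}\hat\Sigma\,\Sigma_m^{-1/2}=(E+G)'(I-H)(E+G).$$

In operator norm, the distance of this matrix from $nI$ is at most

$$\|E'E-nI\|+2\|E'G\|+3\|G\|^2+2\|HE\|^2.$$

Since $n\sim T$ and $TN^{-1/2}=\sqrt{mT}$, it suffices to show that each term is $O_p(\sqrt{mT})$.

The entries of $e_se_s'-I$ and $e_sg_s'$ have mean zero and bounded variance. Each is uncorrelated with its counterparts $m$ or more dates away. Their sums therefore have variance $O(mT)$, which handles the first two terms. The third is handled by (4) and Markov's inequality.

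**Step 3: bound the projection.** We use the method of mixtures [1, 3], together with Hoeffding's device of splitting into residue classes [6]. Let $z=(z_s)$ be a column of $E$, and fix a vector $\theta$. For each residue $j$ modulo $m$, successive conditioning gives

$$\mathbb E\exp\sum_{s\equiv j}\Big(\theta'W_sz_s-\tfrac12(\theta'W_s)^2\Big)=1.$$

By convexity of the exponential,

$$\mathbb E\exp\Big\{\big(\theta'R'z-\tfrac12|R\theta|^2\big)/m\Big\}\le1.$$

Integrate over $\theta\sim\mathcal N(0,mI)$ and put $V=I+R'R$. This yields

$$\mathbb E\Big[(\det V)^{-1/2}\exp\big\{z'RV^{-1}R'z/(2m)\big\}\Big]\le1.$$

Markov's inequality and $\mathbb E\operatorname{tr}V=O(T^2)$ now give

$$z'RV^{-1}R'z\le m\log\det V+O_p(m)=O_p(m\log T).$$

Finally, let $q=\dim W_t$ and $J=\sum_{i=1}^qW_{i(p+1)}W_{i(p+1)}'$. These disjoint windows have a joint density, so $J\succ0$ almost surely. For large $T$ we have $R'R\succeq J$, and hence $V\preceq(1+\|J^{-1}\|)R'R$. Since $J$ does not depend on $T$,

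$$|Hz|^2\le(1+\|J^{-1}\|)\,z'RV^{-1}R'z=O_p(m\log T)=O_p(\sqrt{mT}).\qquad\blacksquare$$

### Proof of Proposition 3

Lemma 1 gives $(1-\delta)\Sigma_m\preceq\hat\Sigma\preceq(1+\delta)\Sigma_m$ with $\delta=O_p(N^{-1/2})$. The same inequalities hold for the conditional covariance matrices of $(a,b)$ given $S$, because their quadratic forms are obtained by minimizing over the coefficients on $S$. Rescaling the population conditional variances to one, we obtain

$$\hat\rho=\rho_m+O_p(N^{-1/2}).$$

So (1) tends in probability to $-\infty$ if $N\rho_m^2=O(1)$, and to $+\infty$ if $N\rho_m^2/\log N\to\infty$. This proves the first statement, and the second when $\rho_t=O(1/t)$.

For the remaining case, (3) gives $\Sigma_t=t\Omega+K+O(r^t)$ for constant matrices $\Omega,K$. Each minor of $\Sigma_t$ is thus a polynomial in $t$ plus an exponentially small term. Now $\rho_t^2$ is a squared minor divided by two principal minors, and the latter are bounded away from zero. Hence $\rho_t^2$ is either exponentially small or asymptotic to $ct^{-j}$, with $c>0$ and $j\ge0$ an integer. If $\rho_t$ is not $O(1/t)$, then $j\le1$. In setting (L), $N\rho_m^2$ is then at least of order $m$, which dominates $\log N$. $\blacksquare$

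### Proof of Proposition 4

By A3, d-separation implies $\rho_t=0$ for all $t>p$, and d-connection implies $\rho_m\neq0$. In setting (L), A4 further excludes $\rho_t=O(1/t)$ for d-connected triples. Proposition 3 therefore gives the correct decision for each triple $(a,b,S)$ with probability tending to one. There are finitely many triples, so a union bound makes all decisions correct simultaneously. By definition, these separations determine the Markov equivalence class $\mathcal P$. $\blacksquare$

## B Proof of Proposition 1

Both models satisfy A1 with the ordering $U,L,M,X,Y$. They satisfy A2 because all differences are finite moving averages of the errors.

### B.1 Equivalence of the observed laws

The observed processes are centered Gaussian. In Model II, for $s,t\ge1$,

$$
\begin{aligned}
\operatorname{Cov}(X_s,X_t)&=(v_L+\beta^2)\min(s,t)+(v_X+\alpha^2)1\{s=t\},\\
\operatorname{Cov}(Y_s,Y_t)&=(v_M+\beta^2)\min(s,t)+(v_Y+\alpha^2)1\{s=t\},\\
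\operatorname{Cov}(X_s,Y_t)&=-\alpha\beta\,1\{s\le t\}.
\end{aligned}
$$

In Model I, the first expression is smaller by $\beta^2$, the second is unchanged, and the third is $\alpha\beta\,1\{s>t\}$. The difference of the covariance functions, I minus II, is therefore constant. Write it as

$$\begin{pmatrix}-\beta^2&\alpha\beta\\ \alpha\beta&0\end{pmatrix}=D_+-D_-,\qquad D_+,D_-\succeq0.$$

Add an independent $\mathcal N(0,D_-)$ intercept to the whole observed path of Model I, and an independent $\mathcal N(0,D_+)$ intercept to that of Model II. The resulting processes have the same law.

In either model, adding a fixed vector to the whole observed path amounts to shifting $(\varepsilon_1^L,\varepsilon_1^M)$ by that vector. This pair has a positive density and is independent of the other errors, so the shifted law has the same null sets as the original. The same is then true for a random intercept. Hence the two original laws are mutually absolutely continuous.

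It follows that any sequence of observable events whose probabilities tend to zero in Model I also has probabilities tending to zero in Model II. Apply this to the event that an estimator makes $X_t,Y_t$ adjacent, or that a score favors adding $X_t\to Y_t$ to the empty graph. Consistency in Model I then rules out consistency in Model II.

### B.2 Faithfulness

It remains to verify A3. The usual genericity theorem [16] does not apply directly, since coefficients are tied across time and some equal one. We adapt its polynomial argument using a known fact about forests (see [11]), which we prove for completeness.

**Lemma 2.** *Consider a centered linear Gaussian DAG model with positive error variances and nonzero edge coefficients, whose skeleton is a forest. If $a,b$ are d-connected given $S$, then $\operatorname{Cov}(a,b\mid S)\ne0$.*

*Proof.* Condition on $S=0$ and integrate out the branches off the path from $a$ to $b$. A branch attached through a parent of a path vertex $w$ only adds to the error variance of $w$. A branch attached through a child contributes the likelihood of its members of $S$, which is proportional to $\exp(-\kappa w^2/2)$ with $\kappa\ge0$. If one of those members descends from $w$, its mean given $w$ is a nonzero multiple of $w$, so $\kappa>0$.

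Each collider $x\to w\leftarrow y$ on the path is therefore either fixed at zero or carries a factor with $\kappa>0$. Eliminating it leaves a factor $\exp\{-\kappa'(\theta_1x+\theta_2y)^2/2\}$, with $\kappa'>0$ and $\theta_1\theta_2\ne0$. The remaining path vertices thus have a tridiagonal precision matrix with nonzero superdiagonal entries. Up to sign, the corner entry of its inverse is their product divided by the determinant. $\square$

Fix $t\ge2$ and label the dates $t-1,t$ by $0,1$. In both models, the earlier ancestors of the window form two mutually unconnected groups. One enters the window only at $L_0$, and the other only at $M_0$. They carry no active path between window vertices, and they can be absorbed into the errors of $L_0$ and $M_0$. So $Z_t$ follows a linear Gaussian model on the two-slice graph, whose d-separations agree with those of $\mathcal G$. In particular, the Markov property holds.

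In Model I this graph is a tree, and Lemma 2 gives faithfulness whenever $\alpha\beta\neq0$.

In Model II, fix $a,b$ that are d-connected given $S$. Their conditional covariance is a rational function of the parameters. It suffices to show that this function is not identically zero. Its zero set is then null, and there are only countably many choices of $(t,a,b,S)$.

Delete the nonancestors of $F=\{a,b\}\cup S$, and then the edges out of $S$. This preserves the d-connection and the conditional law of $(a,b)$ given $S=0$. The skeleton has just one cycle,

$$L_0\to X_0\leftarrow U_0\to M_0\to M_1\leftarrow U_1\to X_1\leftarrow L_1\leftarrow L_0.$$

If the deletions break it, Lemma 2 applies. Otherwise,

$$X_0,X_1\in F,\qquad \{M_1,Y_1\}\cap F\neq\emptyset,\qquad L_0,L_1,U_0,U_1,M_0\notin S.$$

Return to the two-slice graph. Let $\mathcal T_1$ be its subtree on the $L,X,U$ vertices, and $\mathcal T_2$ its subtree on the $U,M,Y$ vertices. Up to exchanging $a$ and $b$, there are three cases.

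**Case 1: $a,b\in\mathcal T_1$.** On their path in $\mathcal T_1$, the colliders are interior $X$ vertices, which lie in $S$. The noncolliders are $L$ vertices, which do not. Set $\beta=0$ and apply Lemma 2.

**Case 2: $a,b\in\mathcal T_2$.** Only $M_1$ could block their path in $\mathcal T_2$. If $M_1$ is a collider, then neither $M_1$ nor $Y_1$ is an endpoint, so one of them lies in $S$. If $M_1$ is an interior noncollider, then $Y_1$ is an endpoint, and the assumed d-connection forces $M_1\notin S$. Either way the path is active. Set $\alpha=0$ and apply Lemma 2.

**Case 3: $a\in\{L_i,X_i\}$ for some $i$, and $b$ is an $M$ or $Y$ vertex.** Fix $\beta\ne0$. At $\alpha=0$, the blocks $(L,X)$ and $(U,M,Y)$ are independent. The reasoning of Case 2, applied to the path from $U_j$ to $b$, shows that there

$$c_j:=\operatorname{Cov}(U_j,b\mid S)\neq0,\qquad j=0,1.$$

These numbers do not depend on $v_X$.

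Let $r_a,r_b$ be the residuals of $a,b$ on $S$, with the regression coefficients frozen at their values for $\alpha=0$. Then $r_a$ involves only $L,X$, and $r_b$ only $M,Y$. Both have covariance $O(\alpha)$ with $S$. If $w_j$ is the coefficient of $X_j$ in $r_a$, it follows that

$$\operatorname{Cov}(a,b\mid S)=\operatorname{Cov}(r_a,r_b)+O(\alpha^2)=\alpha(w_0c_0+w_1c_1)+O(\alpha^2).$$

If $a=X_i$, then $(w_i,w_{1-i})\to(1,0)$ as $v_X\to\infty$. If $a=L_i$, then both $X$ vertices lie in $S$, and $(w_i,w_{1-i})\to(-1,0)$ as $v_X\to0$. In either case, the coefficient of $\alpha$ is nonzero for some $v_X>0$. $\blacksquare$

## C Proof of Proposition 2

We separate stationary from trending regressors, as in [15]. Call $v'W_t$ *trend-free* if $v'C\Pi=0$. Such a variable is a linear function of the stable process $\xi_t$. The response $y_t=\Delta X_{i,t}$ is trend-free, because $A\Pi=\Pi$ forces the time blocks of each column of $\Pi$ to coincide.

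Every other combination contains the random walk $v'C\Pi B\sum_{s\le t}\eta_s$. This walk is nondegenerate: since $\Pi A^jB=\Pi B$, (2) shows that $v'C\Pi B=0$ implies $v'C\Pi=0$.

For either regression, choose a basis $(u_t,w_t)$ of the regressors in which $u_t$ spans the trend-free subspace. Put $x_t=(y_t,u_t')'$. The standard moment bounds for a stable Gaussian process $x_t$ and an I(1) vector $w_t$ with nonsingular long-run covariance, driven by common innovations, are as follows [5, Proposition 18.1 and Chapter 10; 15]:

- $T^{-1}\sum x_tx_t'=\lim_t\operatorname{Var}(x_t)+O_p(T^{-1/2})$;
- $\sum w_tx_t'=O_p(T)$;
- $T^{-2}\sum w_tw_t'$ converges in law to an almost surely positive definite matrix.

The first limit is positive definite because $\Sigma_t\succeq\Sigma_{p+1}$.

After $u_t$ is partialled out, $w_t$ therefore lowers the residual sum of squares by $O_p(T)\,O_p(T^{-2})\,O_p(T)=O_p(1)$. That sum is of order $T$, so dropping $w_t$ changes the maximized log-likelihood by $O_p(1)$.

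In the population, (3) gives $\operatorname{Cov}(w_t,x_t)=O(1)$ and $\operatorname{Var}(w_t)^{-1}=O(1/t)$. Dropping $w_t$ thus changes the conditional variance of $y_t$ by $O(1/t)$. Moreover, since $X_{i,t-1}\in S$,

$$1-\rho_t^2=\frac{\operatorname{Var}(y_t\mid S,b)}{\operatorname{Var}(y_t\mid S)}.$$

Adding $b$ raises the dimension of the trend-free subspace by zero or one. In the first case, $\rho_t\to0$ and the score difference is $O_p(1)-\tfrac12\log T$.

In the second case, let $\varrho$ be the limiting partial correlation of $y_t$ with the new trend-free regressor, given the old ones. Then $\rho_t^2\to\varrho^2$, and the score difference is

$$-\frac T2\log(1-\hat\varrho^2)-\frac12\log T+O_p(1),\qquad \hat\varrho=\varrho+O_p(T^{-1/2}).$$

This tends in probability to $+\infty$ if $\varrho\ne0$, and to $-\infty$ if $\varrho=0$. $\blacksquare$
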